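# Scalable K-Means Seeding in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-means∥ algorithm is the usual way to initialize $k$-means on distributed data. It samples candidate centers in parallel rounds, and an $\alpha$-approximate reclustering of the candidates is an $O(\alpha)$-approximate solution. Its number of rounds grows with the spread of the data, which is known to be unavoidable for its sampling rule. We give a rule that uses the rank of a distance instead of its magnitude. For data split arbitrarily among $s$ machines and any $T\le k$, it attains the same guarantee in $T$ rounds with $O(ks^{1/T})$ sampled points in total. In particular, $O(k)$ points and $O(\log s)$ rounds suffice, whatever the size, dimension, or spread of the data. For every sample budget above a constant times $k$, we determine the optimal number of rounds, up to a constant factor, among algorithms that access the data through distances.

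## 1. INTRODUCTION

Few methods in data analysis are used as widely as $k$-means, and its output depends heavily on the centers from which it starts. The $k$-means++ initialization [1] has a provable guarantee, but it picks one center per pass over the data. This is too slow when $k$ is large and the data is spread over many machines.

Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii [3] addressed this with $k$-means∥. Each round samples $\Theta(k)$ points, with probabilities proportional to their squared distances from the earlier samples. After $O(\log\psi)$ rounds, where $\psi$ is the cost of the first center, the $O(k\log\psi)$ samples are weighted and reclustered. Their main theorem says that an $\alpha$-approximate reclustering is an $O(\alpha)$-approximation for the whole input.

The weakness of this guarantee is its dependence on $\psi$. A few distant clusters can attract nearly all the samples of a round, and this can recur at every distance scale. Rozhoň [19] showed that a better analysis can save only a doubly logarithmic factor. Other methods avoid $\psi$, but either their number of rounds grows with the input size $n$, or they collect many more points.

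### 1.1 Our contributions

We keep the outline of $k$-means∥ and change how points are sampled. Every sample records how isolated it was, and a point's sampling weight decays geometrically in the number of records that are at least its own scaled distance to the centers. Each round then shrinks the total weight by a factor that does not depend on the data. On $s$ machines, we obtain the following.

- The $O(\alpha)$ guarantee holds after $T$ rounds and $O((k+T)s^{1/T})$ sampled points in total (Theorem 1). A further factor $O(\epsilon^{-2})$ in the number of points brings the cost of the sample within $2+\epsilon$ of the optimum.

- With a budget of $M$ points, $\Theta(\min\{k,\ 1+\log s/\log(M/k)\})$ rounds are necessary and sufficient (Theorem 2). This gives $O(\log s)$ rounds with $O(k)$ points in total, $O(\log s/\log\log s)$ rounds with $O(k)$ points per round, and $O(1/\epsilon)$ rounds with $O(ks^\epsilon)$ points.

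- If every transmitted number is also charged, a variant solves the whole problem in $O(\log s)$ rounds with $O(k\log s)$ points and $O(k\log(2k)\log s)$ numbers (Theorem 3).

## 2. RELATED WORK

We discuss only the work closest to ours. Let $\gamma$ be the ratio of the optimal costs with one center and with $k$ centers.

The analysis of $k$-means∥ has been sharpened several times. Bachem et al. [2] and Makarychev et al. [14] improved its constants. The latter also simulated $k$-means++ in $O(k/\ell+\log\gamma)$ rounds of $\ell$ samples. Rozhoň [19] proved that $\Theta(\log\gamma/\log\log\gamma)$ is the worst-case number of rounds of $k$-means∥ with $k$ samples per round. For sequential oversampling, Kaplan and Naori [13] obtained a ratio that tends to about $2.618$. Our round bounds replace $\gamma$, which can be unbounded, by $s$. When $\gamma$ is small, one can run both methods and take the union of their samples.

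A second line of work alternates uniform sampling with discarding well-served points. Mettu and Plaxton [15] use $O(\log(n/k))$ rounds. Ene et al. [10] use $O(1/\epsilon)$ rounds of roughly $kn^\epsilon$ points for $k$-median. Chen et al. [5] and Cohen-Addad et al. [8] give broadcast protocols with nearly optimal communication, the latter in $O(\log n\log k)$ rounds. To our knowledge, no earlier protocol has both a number of rounds independent of the data and a number of points near-linear in $k$ and sublinear in $s$, apart from those that take $\Omega(k)$ rounds.

Few rounds suffice if much more data may move. Following Guha et al. [12], every machine can send $O(k)$ local centers, which is our case $T=1$. The hierarchical version, combined with $k$-means∥ as suggested by Ghaffari (see [19]), still moves $\Omega(sk)$ points. The constant-round algorithms of Czumaj et al. [9] work in a model that allows the whole dataset to be reshuffled. Braverman and Oshman [4] proved a trade-off of the same shape as ours for set disjointness.

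We borrow several tools. Our thinning step is Plesník's greedy algorithm for weighted $k$-center [18]. Our random radii are related to Meyerson's sampling [16] and to the exponential clocks of [7, 14]. Minimizing a distance plus a random shift resembles [17]. Reweighting and exchangeability arguments of the kind we use go back to Clarkson [6] and to Gärtner and Welzl [11]. The hard instances of [2, 19], like ours, consist of geometrically decaying levels.

## 3. THE ALGORITHM

We first fix notation (Section 3.1) and explain the idea (Section 3.2). We then state the algorithm and its guarantees (Section 3.3), preview the proof (Section 3.4), and discuss implementation (Section 3.5).

### 3.1 Notation and background

Let $X$ be a multiset of $n$ points in Euclidean space, split arbitrarily among $s\ge2$ machines. Write $d(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$, with $d(x,\emptyset)=\infty$, and
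$$\phi_X(\mathcal C)=\sum_{x\in X}d^2(x,\mathcal C).$$
Let $\phi^*$ be the least cost of $k$ centers. An algorithm is an *$\alpha$-approximation* if its expected cost is at most $\alpha$ times the optimum.

In a *round*, the machines exchange numbers with a coordinator and then simultaneously *post* some of their points, which become known to all. An iteration of $k$-means∥ is a round in this sense.

An algorithm is *distance-based* if it learns about the input only through distances between points on the same machine and distances from posted points to input points. Its computation and its exchange of numbers are unrestricted. The sampling phases of $k$-means++, $k$-means∥, and our algorithms are all distance-based.

### 3.2 Intuition behind our algorithm

Give every point $x$ a random radius $r_x$, with $r_x^2$ exponentially distributed. A cluster of $N$ points then has a member of squared radius about $1/N$, and a center close to that member serves the whole cluster. So it suffices to make the largest ratio $d(x,\mathcal C)/r_x$ small. For this covering problem, each machine needs to retain only $O(k)$ points.

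We do not know which ratios count as small, so we let the samples tell us. If many samples have been more isolated than $x$ is now, then $x$ is probably covered well enough, and we lower its weight. This rule only compares distances, so their spread is irrelevant.

### 3.3 Our initialization algorithm

The algorithm takes integers $m\ge k+2$ and $T\ge1$; one may think of $m=3k$. Set
$$B=s^{1/T},\qquad \ell=\lfloor 2e(1+m/T)B\rfloor,\qquad q=\frac{m}{m+T}.$$
By convention, the $i$th largest entry of a list with fewer than $i$ entries is $0$.

---

**Algorithm 1** Thin$(S)$.

1. For $\theta\ge0$, define $S_\theta$ by scanning $S$ in order of increasing radius and keeping $x$ if its distance to the points already kept exceeds $\theta r_x$.
2. Return $S_\theta$ for the least $\theta$ with $|S_\theta|\le m$.

---

The set $S_\theta$ is a right-continuous step function of $\theta$ that changes only at values $d(x,y)/r_x$. Hence the least $\theta$ exists and can be found in polynomial time.

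---

**Algorithm 2** Rank-based initialization $(k,m,T)$.

1. Every $x\in X$ independently draws $r_x>0$, with $r_x^2$ exponential of mean 1.
2. Every machine applies Thin to its points. Let $Y$ be the union of the results.
3. Set $\mathcal C\leftarrow\emptyset$ and $Z\leftarrow\emptyset$, and let $G$ be an empty list.
4. In each of rounds $1,\dots,T-1$:
   - (a) Give each $x\in Y$ the weight $\omega(x)=q^{\#\{g\in G\,:\,g\ge d(x,\mathcal C)/r_x\}}$.
   - (b) Draw $y_1,\dots,y_\ell\in Y$ independently, with probability proportional to $\omega$. Post them together with $Z$.
   - (c) For each $i$, append to $G$ the *gap* $g_i=d\big(y_i,\ \mathcal C\cup Z\cup\{y_j:j\ne i\}\big)/r_{y_i}$.
   - (d) Set $\mathcal C\leftarrow\mathcal C\cup Z\cup\{y_1,\dots,y_\ell\}$.
   - (e) Set $Z\leftarrow\{z_1,\dots,z_\ell\}$, where the *target* $z_i$ minimizes $d(y_i,z)+g_ir_z/2$ over $z\in Y$.
5. Let $\theta$ be the $(m+1)$th largest entry of $G$. In round $T$, post every $x\in Y$ with $d(x,\mathcal C)>\theta r_x$, and add these points to $\mathcal C$.
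6. Assign each point of $X$ to a nearest $c\in\mathcal C$, and let $w_c$ be the number assigned to $c$.
7. Recluster the weighted set $\mathcal C$ into $k$ clusters.

---

Steps 6 and 7 are those of $k$-means∥. Our main result is the following.

**THEOREM 1.** *Algorithm 2 posts at most $11(1+m/T)s^{1/T}$ points in expectation in each of its $T$ rounds, and so at most $11(m+T)s^{1/T}$ in total. Moreover,*
$$E[\phi_X(\mathcal C)]\le\kappa\phi^*,\qquad\text{where }\ \kappa=1+\Big(1+16\sqrt{k/(m-k)}\Big)^2 .$$
*If Step 7 uses an $\alpha$-approximation, the final $k$ centers have expected cost at most $\big(\sqrt\kappa+(1+\sqrt\kappa)\sqrt\alpha\big)^2\phi^*$. For $m=3k$ this is $O(\alpha)\phi^*$.*

Taking $m=O(k/\epsilon^2)$ gives $\kappa\le2+\epsilon$. No bounded number of input points can beat the factor 2, as a large regular simplex with $k=1$ shows.

The number of rounds cannot be improved by more than a constant factor.

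**THEOREM 2.** *There is an absolute constant $c$ such that, for all $k\ge1$, $s\ge2$, and $M\ge ck$, the following holds. Among distance-based algorithms that on every input post at most $M$ points in expectation, with expected cost at most $c\phi^*$, the least possible number of rounds is*
$$\Theta\left(\min\left\{k,\ 1+\frac{\log s}{\log(M/k)}\right\}\right).$$

### 3.4 A glimpse of the analysis

Suppose that all radii equal 1 and that $Y$ splits into $m$ groups of diameter at most $\Delta$. Two samples with gaps above $\Delta$ cannot share a group, so Step 5 has $\theta\le\Delta$ and covers every point well.

To see that Step 5 posts few points, imagine one extra sample in some round. Its gap has a uniformly random rank among the $\ell+1$ gaps. Its weight therefore shrinks by about $\frac1\ell\sum_jq^j\approx m/(\ell T)$, and so does the total weight. A point that is still uncovered at the end has weight at least $q^m\ge e^{-T}$, so few such points remain.

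With unequal radii, one group could produce a large gap in every round, each time at a point of smaller radius. The targets prevent this by moving at once to a nearly smallest radius in a group.

### 3.5 A parallel implementation

Points are posted with their radii, so every machine can compute $G$ and its own weights. Before each round, a machine reports its total weight and its best value for each of the $\ell$ targets. The coordinator then divides the draws among the machines and requests the targets. Over the whole run a machine sends $O(\ell T)$ numbers, the same order as the bound for Step 6.

If local preprocessing is undesirable, Step 2 can be replaced by $Y=X$. For $n\ge m$, the same proof gives Theorem 1 with $n/m$ in place of $s$.

When numbers are as costly as points, we use a variant in which machines communicate only by posting, and a silent machine costs nothing. Section 4.3 describes it and proves the following.

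**THEOREM 3.** *For every $T\ge1$ there is a protocol with $2T$ rounds of simultaneous posts that, given an $\alpha$-approximation for weighted $k$-means, outputs $k$ centers of expected cost $O(\alpha)\phi^*$. Its entire expected communication is $O(kTs^{1/T})$ points and $O(kTs^{1/T}\log 2k)$ numbers.*

## 4. ANALYSIS

### 4.1 The number of posted points

Let $\Phi_t=\sum_{x\in Y}\omega(x)$, computed from $\mathcal C$ and $G$ after round $t$. The key step is that this potential falls quickly on every input.

**THEOREM 4.** *For $1\le t<T$, conditioned on the radii and the first $t-1$ rounds,*
$$E[\Phi_t]\le\frac{\Phi_{t-1}}{(\ell+1)(1-q)}\le\frac{\Phi_{t-1}}{2eB}.$$

We first draw the consequence that we need.

**COROLLARY 5.** *Every round posts at most $4e(1+m/T)B$ points in expectation.*

PROOF. Each round before the last posts at most $2\ell$ points. If $x$ is posted in Step 5, then at most $m$ entries of $G$ are at least $d(x,\mathcal C)/r_x$. Hence $\omega(x)\ge q^m=(1+T/m)^{-m}\ge e^{-T}$. Since $\Phi_0=|Y|\le sm=mB^T$, the expected number of such points is at most
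$$e^T\,E[\Phi_{T-1}]\le\frac{e^T\,mB^T}{(2eB)^{T-1}}=\frac{emB}{2^{T-1}}\le\frac{emB}{T}.\qquad\square$$

PROOF OF THEOREM 4. The sets $\mathcal C$ and $Z$ and the weights $\omega$ are fixed at the start of the round. Let $v(x)=d(x,\mathcal C\cup Z\cup\{y_1,\dots,y_\ell\})/r_x$. Distances to the centers only decrease, so the new weight of $x$ is at most $\omega(x)\,q^{\#\{i\,:\,g_i\ge v(x)\}}$.

Draw one more independent point $y_0$ with probability proportional to $\omega$. Then
$$E[\Phi_t]\le\Phi_{t-1}\,E\big[q^{\#\{i\ge1\,:\,g_i\ge v(y_0)\}}\big].$$
For $0\le i\le\ell$, define
$$\hat g_i=d\big(y_i,\ \mathcal C\cup Z\cup\{y_j:0\le j\le\ell,\ j\ne i\}\big)/r_{y_i},\qquad J_i=\#\{j\ne i:\hat g_j\ge\hat g_i\}.$$
We have $\hat g_0=v(y_0)$, and $\hat g_i\le g_i$ for $i\ge1$. So the exponent above is at least $J_0$.

If the $\hat g_i$ are sorted in decreasing order, the index in position $a$ has $J_i\ge a-1$. Thus $\sum_iq^{J_i}\le1/(1-q)$. The $J_i$ are identically distributed, so $E[q^{J_0}]\le1/((\ell+1)(1-q))$. Finally, $1-q=T/(m+T)$ and $\ell+1\ge2eB(m+T)/T$. □

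### 4.2 The cost of the solution

Fix an optimal clustering. Let $\mu_A$ be the centroid of cluster $A$, and let $\delta_x=d(x,\mu_A)$ for $x\in A$. Put $j=m-k$, and let $\rho$ be the $(j+1)$th largest of the ratios $\delta_x/r_x$ over $x\in X$.

Make each of the $j$ points of largest ratio a *group* by itself, and group the other points by optimal cluster. This partitions $X$ into at most $m$ groups, and
$$d(x,x')\le\rho\,(r_x+r_{x'})\quad\text{whenever $x$ and $x'$ share a group.}\tag{4.1}$$

**LEMMA 6.** *For every $S\subseteq X$ and $x\in S$, some $y\in\mathrm{Thin}(S)$ has $r_y\le r_x$ and $d(x,y)\le2\rho r_x$.*

PROOF. By (4.1), $S_{2\rho}$ contains at most one point of each group. So Thin uses a threshold of at most $2\rho$. The point $x$ is either kept or lies within that threshold times $r_x$ of an earlier kept point. □

**LEMMA 7.** *At most $m$ entries of $G$ exceed $4\rho$. Hence $\theta\le4\rho$ in Step 5.*

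PROOF. Let a draw $y$ have gap $g>4\rho$ and target $z$. The gap is finite because $\ell\ge2$. Since $y$ itself was a candidate target,
$$d(y,z)+\tfrac g2r_z\le\tfrac g2r_y,\tag{4.2}$$
and in particular $r_z\le r_y$. Let another draw $y'$ have gap $g'>4\rho$ and target $z'$. It suffices to show that $z$ and $z'$ lie in different groups, so suppose they share one.

If the two draws belong to the same round, then $d(y,y')$ is at least both $gr_y$ and $g'r_{y'}$. But (4.1) and (4.2) give
$$d(y,y')\le d(y,z)+\rho r_z+\rho r_{z'}+d(z',y')<\tfrac12(gr_y+g'r_{y'}),$$
a contradiction.

Otherwise, say $y'$ is drawn in a later round than $y$. Then $z\in\mathcal C\cup Z$ when $g'$ is computed, so $d(y',z)\ge g'r_{y'}$. The choice of $z$ and (4.1) give
$$d(y,z)+\tfrac g2r_z\le d(y,z')+\tfrac g2r_{z'}\le d(y,z)+\rho(r_z+r_{z'})+\tfrac g2r_{z'}.$$
Thus $(g/2-\rho)r_z\le(g/2+\rho)r_{z'}$, and so $r_z\le3r_{z'}$. Using (4.1), and (4.2) for $y'$, we get
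$$d(y',z)\le d(y',z')+4\rho r_{z'}<\tfrac{g'}2(r_{y'}-r_{z'})+g'r_{z'}\le g'r_{y'},$$
again a contradiction. □

The next lemma turns a covering guarantee into a bound on the $k$-means cost.

**LEMMA 8.** *If a random set $\mathcal C$ always satisfies $d(x,\mathcal C)\le6\rho r_x$ for all $x\in X$, then $E[\phi_X(\mathcal C)]\le\kappa\phi^*$.*

PROOF. For $f>0$, the events $\delta_x^2/r_x^2>f$ are independent and have probability at most $\delta_x^2/f$. If $\rho^2>f$, then at least $j+1$ of them occur. With $f_0=e\phi^*/(j+1)$, a union bound gives
$$\Pr[\rho^2>f]\le\frac{(\phi^*/f)^{j+1}}{(j+1)!}\le\Big(\frac{f_0}{f}\Big)^{j+1}.$$
Integrating, and using $j\ge2$, we get $E[\rho^4]\le f_0^2\big(1+\frac2{j-1}\big)\le3f_0^2$.

Let $a_A$ be the point of least radius in cluster $A$. It is uniform in $A$, so $E\sum_A|A|\delta_{a_A}^2=\phi^*$. The variables $|A|r_{a_A}^2$ are independent exponentials of mean 1, so their sum $W$ has $E[W^2]\le2k^2$. By the Cauchy–Schwarz inequality,
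$$E[\rho^2W]\le\sqrt6\,kf_0\le7k\phi^*/j.$$
Since $d(\mu_A,\mathcal C)\le\delta_{a_A}+6\rho r_{a_A}$, Minkowski's inequality yields
$$\Big(E\sum_A|A|\,d^2(\mu_A,\mathcal C)\Big)^{1/2}\le\sqrt{\phi^*}+6\sqrt{E[\rho^2W]}\le\big(1+16\sqrt{k/j}\big)\sqrt{\phi^*}.$$
Finally, assigning all of $A$ to the center nearest its centroid shows that $\phi_X(\mathcal C)\le\phi^*+\sum_A|A|\,d^2(\mu_A,\mathcal C)$. □

Only this last step uses Euclidean geometry. In a general metric space, the triangle inequality gives $\kappa=(2+16\sqrt{k/j})^2$ instead.

PROOF OF THEOREM 1. Corollary 5 bounds the number of posts, as $4e<11$. By Lemma 6, each $x\in X$ is within $2\rho r_x$ of some $y\in Y$ with $r_y\le r_x$. By Step 5 and Lemma 7, $d(y,\mathcal C)\le4\rho r_y$. So Lemma 8 applies.

The rest is the standard reclustering argument [12]. Let $\pi(x)$ be the center assigned to $x$ in Step 6, let $K$ be the output, and let $K^*$ be optimal for $X$. For a random function $F$ on $X$, write $\|F\|=(E\sum_xF(x)^2)^{1/2}$. Step 7 gives
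$$\|d(\pi(x),K)\|\le\sqrt\alpha\,\|d(\pi(x),K^*)\|\le\sqrt\alpha\,(\sqrt\kappa+1)\sqrt{\phi^*}.$$
Adding $\|d(x,\pi(x))\|\le\sqrt{\kappa\phi^*}$ bounds $\|d(x,K)\|$ as claimed. □

### 4.3 Charging for every number

We now prove Theorem 3. Let $m=3k$ and $p_t=B^{t-T}$. For a set $S$, define
$$\sigma_S(x)=d(x,\{y\in S:r_y<r_x\})/r_x,$$
and let $\tau(S)$ be the $(m+1)$th largest value of $\sigma_S$ on $S$.

Run Steps 1 and 2 of Algorithm 2, and call all of $Y$ *active*. In round $t=1,\dots,T$, post each active point independently with probability $p_t$, giving a set $S_t$. An active point $x$ stays active if it was not posted and $\sigma_{S_t}(x)>\tau(S_t)$. Each machine can test this by itself. Finally, set $\mathcal C=\mathrm{Thin}(S_1\cup\dots\cup S_T)$.

**LEMMA 9.** *Each of these rounds posts at most $(m+1)B$ points in expectation, and $E[\phi_X(\mathcal C)]\le\kappa\phi^*$.*

PROOF. The first round posts at most $p_1sm=mB$ points in expectation. Say that $x\in S$ *leads* $S$ if at most $m$ other points $y\in S$ have $\sigma_S(y)\ge\sigma_S(x)$. Any set has at most $m+1$ leaders.

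If $x$ stays active after round $t$, then it leads $S_t\cup\{x\}$, because adding $x$ leaves its own value unchanged and cannot raise the others. Given the active set, $S_t\setminus\{x\}$ is independent of whether $x$ is posted. Therefore
$$\Pr[x\text{ stays active}]\le\Pr[x\in S_t\text{ and $x$ leads }S_t]/p_t.$$
Summing over $x$, at most $(m+1)/p_t$ points stay active in expectation. So $E|S_{t+1}|\le(m+1)B$.

By (4.1), at most one point of each group in $S_t$ has $\sigma_{S_t}>2\rho$, so $\tau(S_t)\le2\rho$. Since $p_T=1$, every $y\in Y$ is within $2\rho r_y$ of a posted point of no larger radius. Applying Lemma 6 to both thinning steps gives $d(x,\mathcal C)\le6\rho r_x$ for all $x\in X$, and Lemma 8 applies. □

PROOF OF THEOREM 3. It remains to estimate the at most $m$ weights $w_c$, for which we use Cohen's estimator [7]. Let $h=\lceil\log_2m\rceil\ge2$. For each $c\in\mathcal C$, run $2h$ independent copies of the following in parallel.

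A machine with $u>0$ points assigned to $c$ draws an exponential of rate $u$. In round $T+t$, if its value is below all values posted so far in this copy, it posts the value with probability $p_t$. After that round, at most $1/p_t$ machines remain eligible in expectation, since they precede the first poster in sorted order. So each copy posts at most $B$ values per round in expectation. As $p_T=1$, it finds the minimum, which is exponential of rate $w_c$.

Let $\hat w_c$ be the reciprocal of the average of the $2h$ minima. Given $\mathcal C$, the ratio $\Gamma_c=w_c/\hat w_c$ is an average of $2h$ independent exponentials of mean 1. Hence
$$E[\Gamma_c^{h}]=\prod_{i=0}^{h-1}\frac{2h+i}{2h}\le(3/2)^h,\qquad E[\Gamma_c^{-h}]=\prod_{i=1}^{h}\frac{2h}{2h-i}\le2^h.$$
As $|\mathcal C|\le2^h$, the $L^h$ norms of $\max_c\Gamma_c$ and $\max_c\Gamma_c^{-1}$ are at most 3 and 4. Since $h\ge2$, the product of these two maxima has expectation at most 12. An $\alpha$-approximation for the weights $\hat w$ is therefore a $12\alpha$-approximation for $w$. The reclustering argument of Theorem 1 completes the proof. □

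## 5. A LOWER BOUND

The hard input has clusters of very different sizes that look alike until one of their points is posted.

**LEMMA 10.** *Let $T\le R<k$ be positive integers. Suppose that, on every input with $\phi^*=0$, a $T$-round distance-based algorithm posts a set of cost 0 with probability at least $2/3$. Then on some such input its expected number of posts is at least*
$$\frac14\Big\lfloor\frac k{R+1}\Big\rfloor(R+1-T)\,(s^{1/R}-1).$$

Taking $R=T$ shows that, for each fixed $T<k$, the bound $O(ks^{1/T})$ is tight up to a factor depending only on $T$.

PROOF. Let $\beta=s^{1/R}$ and $b=\lfloor k/(R+1)\rfloor$. Take orthonormal vectors $e_{a,i}$ for *blocks* $1\le a\le b$ and *levels* $0\le i\le R$. Each machine receives one point $e_{a,L}$ from each block $a$. The levels are independent, with $\Pr[L\ge i]=\beta^{-i}$ for $0\le i\le R$. There are at most $k$ locations, so $\phi^*=0$. Distinct points on one machine are always at distance $\sqrt2$.

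Let $H_a$ be one more than the largest level posted so far from block $a$, or 0 if none has been posted. Before each round, tell the algorithm the block $a$ and the value $\min(L,H_a)$ of every point. This determines all the distances it may use.

Fix the algorithm's coins. Changing a level that is at least $H_a$ to another such level does not alter the history. So, given the history, every point of block $a$ satisfies
$$E[(L-H_a)^+]\le\sum_{i\ge1}\beta^{-i}=\frac1{\beta-1}.$$
Let $D_a$ be the sum of $(L-H_a)^+$ over all posts from block $a$, with $H_a$ taken at the start of the round of the post. If $M$ is the expected number of posts, then $\sum_aE[D_a]\le M/(\beta-1)$.

A round raises $H_a$ by at most 1 plus its contribution to $D_a$, so at the end $H_a\le T+D_a$. Block $a$ contains a point of level $R$ with probability $1-(1-1/s)^s\ge1-1/e$. With probability at least $2/3-1/e>1/4$, this happens and the algorithm also succeeds, which forces $H_a=R+1$. Thus $E[D_a]\ge(R+1-T)/4$. Summing over blocks gives the bound for the random input, and hence for some fixed input. □

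PROOF OF THEOREM 2. An algorithm of expected cost at most $c\phi^*$ has cost 0 almost surely when $\phi^*=0$. If it uses $T\le k/2$ rounds, Lemma 10 with $R=2T-1$ gives $M\ge\frac k{16}(s^{1/(2T)}-1)$. Hence
$$T\ge\frac{\ln s}{2\ln(1+16M/k)}.$$
At least one round is always needed, so the lower bound follows.

For the upper bound, take $c=44^2$, $m=3k$, and $T=\lceil\ln s/\ln(M/(44k))\rceil$. Then $\kappa<c$ and $T\le1+2\ln s/\ln(M/k)$. If $T\le k$, Algorithm 2 posts at most $44ks^{1/T}\le M$ points in expectation. If $T>k$, run $k$-means++ for $2k$ rounds, posting one point per round. By Wei's theorem [20], these $2k$ centers have expected cost at most $21\phi^*$. □

## 6. CONCLUSIONS

Sampling by rank preserves the approximation guarantee of $k$-means∥ while making the numbers of rounds and candidates independent of the data. The resulting number of rounds is optimal, up to a constant factor, among distance-based algorithms.

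Our lower bound does not cover algorithms that hash or sketch coordinates, and we do not know whether the extra factors in Theorem 3 are necessary. We have not optimized the constants or evaluated the algorithms experimentally.
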